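\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\PR}{PR}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Sign symmetry and a short proof of the generalization error formula for tasks with shared latent structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

One neural population can support many tasks that are defined on the same latent variables. Wakhloo, Slatton and Chung showed that, for a Hebbian readout of $n$ Gaussian neurons, the task-averaged generalization error is an explicit function of four traces, up to a remainder of $O(n^{-1/2})$. Their proof uses the Berry--Esseen theorem, the Hanson--Wright inequality and two error function integrals. Here we give a short, self-contained proof that needs none of these. A sign symmetry shows that the Hebbian weight vector is exactly a multiple of a signal vector plus Gaussian noise that is independent of the task. The error is then the expectation of one fixed function of seven scalars, and the formula is the value of this function at their means. The same argument improves the remainder to $O(n^{-1})$, allows singular covariances, and holds down to a single training sample.

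\section{Introduction}

An animal that can see the size and position of an object can learn to answer many questions about it: whether it is within reach, whether it can be carried, whether it blocks the way. How quickly the answers are learned depends on how those variables are laid out in neural activity. Layouts that favor such reuse have been found in the primate brain \cite{bernardi} and in networks trained on many tasks \cite{johnston}.

Wakhloo, Slatton and Chung \cite{wsc} made this dependence quantitative. Their main theorem gives the generalization error of a Hebbian readout in terms of the covariances of neurons and latents. It underlies their geometric measures of population activity, two of which have since been used to regularize artificial networks \cite{kirti}. The only proof of the theorem known to us is the original one.\footnote{All comparisons are with the arXiv version of \cite{wsc}. We have not examined the supplement of the journal version.} It begins with a quantitative central limit theorem and makes three further approximations, each with its own error estimate.

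Special cases of the formula are older. Vallet \cite{vallet} found the learning curve of the Hebb rule when student and teacher see the same isotropic input (see also \cite{engel}). Closest to our approach is the work of Dirscherl, Schottky and Krey \cite{dirscherl}, who allowed the shared input to be correlated. They wrote the error as the inverse cosine of a student--teacher correlation, an identity due to Sheppard \cite{sheppard}, and inserted averaged overlaps. That calculation assumes self-averaging and gives no bound on the remainder. In statistics, the Hebb rule is the linear estimator for single-index models, where it is standard to split a Gaussian input into a part along the teacher and an independent residual \cite{brillinger,plan}. For sign labels, this split is the half-normal representation of the skew-normal distribution \cite{azzalini}.

In this note, we combine these ideas with the classical Taylor estimate for the mean of a smooth function \cite[Sec.~27.7]{cramer} to prove the full theorem. None of the ingredients is new. Our contribution is to arrange them so that only one approximation is made, and so that it is controlled by the variances of sums of independent scalars.

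\section{Results}

\subsection{The generalization error formula}

In the model of \cite{wsc}, neural responses $x\in\R^n$ and latents $z\in\R^d$ are jointly Gaussian, with covariances $\Psi$ and $\Omega$ and cross-covariance $\Phi$. A random task vector $r$ assigns the labels $\sgn\langle r,z\rangle$, and a Hebbian readout $w$ is formed from $p$ labeled responses (Methods). We prove that its generalization error is
\begin{gather}
E_g=\frac1\pi\tan^{-1}\Bigg(\sqrt{\frac{\tr(\Omega)\big[\frac\pi p\tr(\Psi^2)\tr(\Omega)+2\tr(\Phi^\top\Psi\Phi)\big]}{2\tr(\Phi^\top\Phi)^2}-1}\Bigg)+O(n^{-1}).
\label{eq:main}
\end{gather}
This is Theorem~\ref{thm:main} of the Supplemental Material (SM). The theorem of \cite{wsc} is the same formula with remainder $O(n^{-1/2})$, under stronger assumptions.

\subsection{Structure of the proof}

The proof has three steps, of which the first two are exact.
\begin{itemize}
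\item \textbf{Training set.} Multiplying a response by its label does not change the distribution of its task-independent part. As a result, $w$ is a multiple of $\Phi r$ plus a Gaussian vector $\xi$ that is independent of $r$. This makes the Berry--Esseen theorem and its third-moment estimates unnecessary.
\item \textbf{Test point.} For fixed $r$ and $w$, the label and the prediction are the signs of two jointly Gaussian scalars, so the error is an angle divided by $\pi$. This replaces both error function integrals.
\item \textbf{Averaging.} The angle depends on seven scalars, each of variance $O(n^{-1})$. We expand it once around their means, and the linear term averages to zero. This replaces all uses of the Hanson--Wright inequality, and it is the source of the better rate.
\end{itemize}
The argument also explains the four traces in Eq.~\eqref{eq:main}. They are the average variances of the teacher, signal and noise fields on a test point, together with the average covariance of the first two (SM Eq.~\eqref{eq:means}).

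\subsection{Few-shot learning and noiseless codes}

The proof never inverts a covariance matrix or asks for $p$ to be large, so it covers two cases that the original statement leaves out. First, the remainder is uniform over $1\le p\le\beta n$ for any fixed $\beta$. Under the spectral assumptions of \cite{wsc}, the predicted improvement over chance is of order $\sqrt{p/n}$, which dominates the remainder even at $p=1$. Agreement at small $p$ was observed numerically in that work. Second, the joint covariance may be singular. This happens for every noiseless linear code $x=Az$, including the optimal codes proposed there.

\section{Discussion}

We have derived the generalization error formula of \cite{wsc} from two symmetries of the Gaussian distribution and one Taylor expansion. Much of the saving comes from the order of the averages. If the test point is fixed first, the output of the readout is a non-Gaussian sum that has to be approximated. If the training set is fixed first, the output is already Gaussian, and the sign symmetry reduces its covariance with the teacher field to quantities whose means and variances can be read off.

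The argument relies on Gaussian data, and so it does not explain the success of the formula on recordings and nonlinear networks. Like the original theorem, it also leaves out rapidly decaying spectra and the regime $p\gg n$. It would be interesting to bound the remainder in these settings in terms of effective dimensions.

\section{Methods}

\subsection{Model of the tasks and readout}
\label{sec:model}

The training pairs $(x_\mu,z_\mu)$, $1\le\mu\le p$, and the test pair $(x_+,z_+)$ are independent centered Gaussian vectors in $\R^n\times\R^d$ with covariance
\begin{gather}
C=\begin{pmatrix}\Psi&\Phi\\ \Phi^\top&\Omega\end{pmatrix}.
\end{gather}
The task vector $r$ is independent of them and uniform on the sphere of radius $\sqrt d$ in $\R^d$. The readout and its generalization error are
\begin{gather}
w=\frac1p\sum_{\mu=1}^p\sgn(\langle r,z_\mu\rangle)\,x_\mu,
\qquad
E_g=\mathbb P\big(\langle r,z_+\rangle\langle w,x_+\rangle<0\big),
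\label{eq:model}
\end{gather}
where the probability is over the task, the training set and the test pair. Under our assumptions the product in Eq.~\eqref{eq:model} is almost surely nonzero (SM), so the treatment of ties does not matter.

\subsection{Assumptions on the covariances}
\label{sec:assume}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For fixed positive constants $\alpha,\beta,c_0,c_2$, we assume
\begin{gather}
d\le\alpha n,\qquad 1\le p\le\beta n,\qquad
\|\Psi\|,\|\Omega\|,\|\Phi\|\le\frac{c_2}{n},\qquad
\tr(\Psi),\tr(\Omega)\ge c_0.
\label{eq:assume}
\end{gather}
The theorem of \cite{wsc} assumes that $d=\alpha n$, that $p=\beta n$, that $C$ is positive definite, and that the eigenvalues of $\Psi,\Omega$ and the singular values of $\Phi$ all lie in $[c_1/n,c_2/n]$. These conditions imply Eq.~\eqref{eq:assume} with $c_0=c_1\min(1,\alpha)$, so Theorem~\ref{thm:main} contains that result.

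\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\LARGE Supplemental Material}
\end{center}

\section{Proof of the error formula}

\begin{theorem}
\label{thm:main}
In the model of Sec.~\ref{sec:model}, let $C$ be positive semi-definite and assume Eq.~\eqref{eq:assume}. Then
\begin{gather*}
E_g=\frac1\pi\tan^{-1}\Bigg(\sqrt{\frac{\tr(\Omega)\big[\frac\pi p\tr(\Psi^2)\tr(\Omega)+2\tr(\Phi^\top\Psi\Phi)\big]}{2\tr(\Phi^\top\Phi)^2}-1}\Bigg)+O(n^{-1}),
\end{gather*}
where the implied constant depends only on $\alpha,\beta,c_0,c_2$. If $\Phi=0$, the leading term is read as $1/2$.
\end{theorem}

\begin{proof}
All constants below depend only on $\alpha,\beta,c_0,c_2$. Neither $E_g$ nor the leading term changes when $C$ is rescaled, so we replace $C$ by $nC$. Its blocks now have norm at most $c_2$, and $\tr(\Psi),\tr(\Omega)\ge c_0n$. Only the directions of $r$ and $w$ matter, so we may also take
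\begin{gather*}
r\sim\N(0,I_d/n),
\qquad
w=\frac1{\sqrt{np}}\sum_\mu\sgn(\langle r,z_\mu\rangle)\,x_\mu.
\end{gather*}
Since $\Omega$ and $\Psi$ are nonzero, both $r^\top\Omega r$ and $w^\top\Psi w$ are almost surely positive. For the latter, note that $w$ is one of the $2^p$ vectors $(np)^{-1/2}\sum_\mu\pm x_\mu$, each of which is $\N(0,\Psi/n)$.

\medskip\noindent\textbf{Training set.}
We first separate $w$ into signal and noise using the following lemma.

\begin{lemma}
\label{lem:sign}
Let $(x,g)\in\R^n\times\R$ be a centered Gaussian vector with $\E g^2=1$, and let $v=\E[gx]$. Then
$\sgn(g)\,x=(|g|-g)\,v+\tilde x$, where $\tilde x$ has the same distribution as $x$.
\end{lemma}

\begin{proof}
The residual $\eta=x-gv$ is uncorrelated with $g$, hence independent of it, and $-\eta$ is distributed as $\eta$. Therefore $\tilde x=gv+\sgn(g)\eta$ and $x=gv+\eta$ have the same distribution given $g$.
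\end{proof}

Condition on $r$ and apply the lemma to each training sample, with $g_\mu=\langle r,z_\mu\rangle/\sqrt{r^\top\Omega r}$ and $v=\Phi r/\sqrt{r^\top\Omega r}$. Summing over $\mu$ gives
\begin{gather}
w=\frac{a}{\sqrt{r^\top\Omega r}}\,\Phi r+\xi,
\qquad
a:=\frac1{\sqrt{np}}\sum_\mu(|g_\mu|-g_\mu),
\qquad
\xi:=\frac1{\sqrt{np}}\sum_\mu\tilde x_\mu.
\label{eq:split}
\end{gather}
Given $r$, the $g_\mu$ are i.i.d.\ $\N(0,1)$ and the $\tilde x_\mu$ are i.i.d.\ $\N(0,\Psi)$. Hence $\xi\sim\N(0,\Psi/n)$ is independent of $r$. The dependence between $a$ and $\xi$ will play no role.

\medskip\noindent\textbf{Test point.}
Now condition on $r$ and the training set. The teacher, signal and noise fields
\begin{gather*}
u_1=\langle r,z_+\rangle,\qquad u_2=\langle\Phi r,x_+\rangle,\qquad u_3=\langle\xi,x_+\rangle
\end{gather*}
are centered and jointly Gaussian, with covariance matrix
\begin{gather*}
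G=\begin{pmatrix}
r^\top\Omega r& r^\top\Phi^\top\Phi r&\xi^\top\Phi r\\
r^\top\Phi^\top\Phi r& r^\top\Phi^\top\Psi\Phi r&\xi^\top\Psi\Phi r\\
\xi^\top\Phi r&\xi^\top\Psi\Phi r&\xi^\top\Psi\xi
\end{pmatrix}.
\end{gather*}
By Eq.~\eqref{eq:split}, $\langle w,x_+\rangle=bu_2+u_3$ with $b:=a/\sqrt{G_{11}}$. The probability that this differs in sign from $u_1$ is given by Sheppard's formula \cite{sheppard}.

\begin{lemma}
\label{lem:angle}
If $(U,V)$ is a centered Gaussian pair with positive variances and correlation $\rho$, then $\mathbb P(UV<0)=\frac1\pi\cos^{-1}\rho$.
\end{lemma}

\begin{proof}
Up to scaling, $U$ and $V$ are distributed as the projections of $h\sim\N(0,I_2)$ onto two unit vectors at angle $\theta=\cos^{-1}\rho$. Their signs differ when $h$ lies in one of two opposite sectors of angle $\theta$, and the direction of $h$ is uniform.
\end{proof}

Collect $a$ and the six distinct entries of $G$ into a vector $q=(a,G)\in\R^7$. We have shown the exact identity
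\begin{gather}
E_g=\E F(q),
\qquad
F:=\frac1\pi\cos^{-1}\rho,
\qquad
\rho(a,G):=\frac{bG_{12}+G_{13}}{\sqrt{G_{11}\,(b^2G_{22}+2bG_{23}+G_{33})}}.
\label{eq:exact}
\end{gather}
The function $F$ does not depend on $n,d,p$ or $C$.

\medskip\noindent\textbf{Averaging.}
Since $\E|g_\mu|=\sqrt{2/\pi}$, and $r$ and $\xi$ are independent and centered, the mean $\bar q=(\bar a,\bar G)$ of $q$ is
\begin{gather}
\bar a=\sqrt{\frac{2p}{\pi n}},
\qquad
\bar G=\frac1n\begin{pmatrix}
\tr(\Omega)&\tr(\Phi^\top\Phi)&0\\
\tr(\Phi^\top\Phi)&\tr(\Phi^\top\Psi\Phi)&0\\
0&0&\tr(\Psi^2)
\end{pmatrix}.
\label{eq:means}
\end{gather}
At this point $b^2=2p/(\pi\tr(\Omega))$, so that
\begin{gather*}
\rho(\bar q)=\frac{\tr(\Phi^\top\Phi)}{\sqrt{\tr(\Omega)\big[\tr(\Phi^\top\Psi\Phi)+\frac{\pi}{2p}\tr(\Omega)\tr(\Psi^2)\big]}}.
\end{gather*}
As $\cos^{-1}\rho=\tan^{-1}\sqrt{\rho^{-2}-1}$ for $0<\rho\le1$, the leading term in the theorem is exactly $F(\bar q)$. It remains to show that $\E F(q)=F(\bar q)+O(n^{-1})$.

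We have $\Var(a)=\Var(|g_1|-g_1)/n\le2/n$. Next, write $r=h'/\sqrt n$ and $\xi=\Psi^{1/2}h''/\sqrt n$ in distribution, with $h=(h',h'')\sim\N(0,I_{d+n})$. Each entry of $G$ is then $h^\top Ah$ for a symmetric matrix $A$ with eigenvalues $\lambda_i=O(n^{-1})$. In an eigenbasis of $A$ this is $\sum_i\lambda_ih_i^2$, which has variance $2\sum_{i\le d+n}\lambda_i^2=O(n^{-1})$. Therefore
\begin{gather}
\E\|q-\bar q\|^2=O(n^{-1}).
\label{eq:var}
\end{gather}

To expand $F$, we check that it is smooth near $\bar q$. The matrix $\bar G$ is positive semi-definite because $G$ is. Also $\bar G_{11}\ge c_0$ and $\bar G_{33}\ge(\tr(\Psi)/n)^2\ge c_0^2$. So for some constant $M$, the point $\bar q$ lies in the fixed compact set
\begin{gather*}
\mathcal K=\big\{(a,G):\ \|(a,G)\|\le M,\ \ G\succeq0,\ \ G_{11},G_{33}\ge1/M,\ \ G_{13}=G_{23}=0\big\}.
\end{gather*}
On $\mathcal K$ we have $b^2G_{12}^2\le b^2G_{11}G_{22}<G_{11}(b^2G_{22}+G_{33})$, so the denominator of $\rho$ is positive and $|\rho|<1$.\footnote{At $\bar q$, the bound $G_{12}^2\le G_{11}G_{22}$ is the trace inequality that serves the same purpose in \cite{wsc}. Here it is a $2\times2$ minor of a covariance matrix.} Thus $F$ is smooth on an open set containing $\mathcal K$. By compactness, there are constants $\delta,B>0$ such that its gradient and Hessian have norm at most $B$ within distance $\delta$ of $\mathcal K$. It follows that, almost surely,
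\begin{gather}
\big|F(q)-F(\bar q)-\langle\nabla F(\bar q),q-\bar q\rangle\big|\le\big(B+B\delta^{-1}+\delta^{-2}\big)\,\|q-\bar q\|^2.
\label{eq:taylor}
\end{gather}
Indeed, for $\|q-\bar q\|\le\delta$ this is Taylor's theorem. For $\|q-\bar q\|>\delta$ it holds because $0\le F\le1$ bounds the left side by $1+B\|q-\bar q\|$. The linear term in Eq.~\eqref{eq:taylor} has mean zero, so taking expectations and using Eq.~\eqref{eq:var} gives $E_g=F(\bar q)+O(n^{-1})$.
\end{proof}

\section{Geometric form of the error}

The main text of \cite{wsc} states the formula in terms of a correlation $c$, a dimension $\PR(\Psi)$ and two factorization terms $f$ and $s$. For invertible $\Omega$ and nonzero $\Phi$, these are defined there by
\begin{gather*}
c=\frac{\tr(\Phi^\top\Phi)}{\tr(\Psi)\tr(\Omega)},
\qquad
\PR(\Psi)=\frac{\tr(\Psi)^2}{\tr(\Psi^2)},
\\
\frac1f=\frac{\tr(\Omega)\tr(\Phi^\top(\Psi-H)\Phi)}{\tr(\Phi^\top\Phi)^2},
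\qquad
\frac1s=\frac{\tr(\Omega)\tr(\Phi^\top H\Phi)}{\tr(\Phi^\top\Phi)^2},
\end{gather*}
where $H=\Psi-\Phi\Omega^{-1}\Phi^\top$. In $\rho(\bar q)^{-2}$, the variance of the noise field contributes $\pi/(2pc^2\PR(\Psi))$, and that of the signal field contributes $1/f+1/s$. Theorem~\ref{thm:main} therefore reads
\begin{gather*}
E_g=\frac1\pi\tan^{-1}\Bigg(\sqrt{\frac{\pi}{2pc^2\PR(\Psi)}+\frac1f+\frac1s-1}\Bigg)+O(n^{-1}).
\end{gather*}

\section{Error on a fixed task}

The original proof gives the error for a single task as an intermediate result. Our argument recovers this too.

\begin{corollary}
Assume Eq.~\eqref{eq:assume}, and fix $r\ne0$ with $r^\top\Omega r\ge c_0\|r\|^2/n$. Then, uniformly in $r$, the generalization error on this task is
\begin{gather*}
\frac1\pi\tan^{-1}\Bigg(\sqrt{\frac{r^\top\Omega r\,\big[\frac\pi p\tr(\Psi^2)\,r^\top\Omega r+2\,r^\top\Phi^\top\Psi\Phi r\big]}{2(r^\top\Phi^\top\Phi r)^2}-1}\Bigg)+O(n^{-1}),
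\end{gather*}
with the leading term read as $1/2$ if $\Phi r=0$. Under the assumptions of \cite{wsc}, with $c_0$ as in Sec.~\ref{sec:assume}, this applies to every $r\ne0$.
\end{corollary}

\begin{proof}
Rescale $C$ and $w$ as before, and take $\|r\|=1$, so that $G_{11}\ge c_0$. Equations~\eqref{eq:split} and \eqref{eq:exact} were derived conditionally on $r$ and still hold. The upper left $2\times2$ block of $G$ is now deterministic and bounded. The entries $G_{13}$ and $G_{23}$ are linear in $\xi$, with mean zero and variance $O(n^{-1})$, and the distributions of $a$ and $G_{33}$ are unchanged. Hence the new mean $\bar q$ lies in $\mathcal K$ for a suitable $M$, and Eqs.~\eqref{eq:var} and \eqref{eq:taylor} again give the error as $F(\bar q)+O(n^{-1})$. Evaluating $F(\bar q)$ with $b^2=2p/(\pi n\,r^\top\Omega r)$ yields the stated formula.
\end{proof}

\end{document}
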